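# ASYMPTOTIC STATISTICAL EQUIVALENCE UNDER FEEDBACK: THE CRITICAL SMOOTHNESS $(1+\sqrt3)\,d/4$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study Gaussian nonparametric regression on $[0,1)^d$ when the design may depend on earlier responses and the final design is about as evenly spread as an i.i.d. uniform sample. The sampling mechanism is a nuisance parameter, so that one Markov kernel must produce white noise under all mechanisms. Without feedback, Hölder smoothness $\beta>d/2$ suffices. For any fixed number $K\ge2$ of sampling stages, we prove that the deficiency tends to zero if and only if $\beta>(1+\sqrt3)d/4$, and we find its polynomial rate. For $d=1$ and $\beta\le1$ the same holds with no limit on the number of stages. For $\beta\le1$ and arbitrary feedback in continuous time, the deficiency is determined up to constants over a range of equidistribution conditions. The upper bounds also hold for the Le Cam distance under each single parameter-free sampling rule. Their sharpness for a single known rule is left open.

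*Key words and phrases.* Asymptotic equivalence, Le Cam deficiency, sequential design, autoregression, occupation measure.

## 1. INTRODUCTION

Nonparametric regression is asymptotically equivalent to Gaussian white noise for equidistant designs (Brown and Low 1996) and for i.i.d. designs (Brown, Cai, Low, and Zhang 2002). In dimension $d$ the critical smoothness is $d/2$, see Brown and Zhang (1998) and Reiß (2008). In these results the design is independent of the errors. This is no longer so for time series, diffusions and adaptive experiments, where past errors decide where the unknown function is evaluated next.

For scalar ergodic diffusions, Dalalyan and Reiß (2006) gave a precise meaning to the saying that "autoregression is just regression". Their explanation is that the randomness of the design matters little once the occupation measure is close to a deterministic one. Related theorems are due to Delattre and Hoffmann (2002), Grama and Neumann (2006) and Dalalyan and Reiß (2007), each for a particular Markov model. The explanation, however, does not mention the Markov property. Is equidistribution of the final design really all that matters?

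For the limit law of least squares estimators in fixed dimension, stability of the design is indeed enough (Lai and Wei 1982). Deshpande, Mackey, Syrgkanis, and Taddy (2018), Khamaru, Deshpande, Lattimore, Mackey, and Wainwright (2021) and Lin, Ying, Ghosh, Khamaru, and Zhang (2023) study estimation and inference in adaptive linear models without this condition. We show that, for nonparametric experiments, feedback has a price even when the design is stable, and we compute this price.

We compare the models
$$Y_i=f(X_i)+\varepsilon_i,\quad i\le n=T,\qquad\text{or}\qquad dY_t=f(X_t)\,dt+dW_t,\quad t\le T, \tag{1.1}$$
with a non-anticipating design $X$, to the white noise experiment $\mathbb G$ given by
$$dZ_x=f(x)\,dx+T^{-1/2}dB_x,\qquad x\in[0,1)^d. \tag{1.2}$$
The function $f$ ranges over a Hölder class of order $\beta$, without localisation. The mechanism that generates $X$ is unknown, and the kernel from (1.1) to (1.2) may not depend on it. Dalalyan and Reiß (2006, Section 4.2) make the same demand for the part of the drift that is a nuisance.

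Suppose that the design has the discrepancy of an i.i.d. sample, up to logarithms, and is collected in a fixed number $K\ge2$ of stages. Then the deficiency is $n^{-r+o(1)}$, where
$$r=\frac{8\beta^2-4\beta d-d^2}{2(2\beta+d)(4\beta+d)}, \tag{1.3}$$
provided that $r>0$. This means
$$\beta>\beta_d:=\frac{1+\sqrt3}{4}\,d\approx0.683\,d.$$
For $\beta\le\beta_d$ the deficiency tends to its largest possible value. As a consequence, for $d/2<\beta\le\beta_d$ there are two experiments of the form (1.1) with the same known law of the design, only one of which is asymptotically equivalent to white noise. In the other one the feedback depends on $f$.

For $\beta\le1$ we allow arbitrary feedback and other degrees of equidistribution. Among the conditions for which we compare the two cases, feedback leaves the order of the deficiency unchanged only when the relative error of the design is the same at all scales. This is what a uniform approximation of the local time provides.

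The results are stated in Section 2. Upper and lower bounds are proved in Sections 3 and 4. Section 5 contains consequences and open questions. Three auxiliary results, proved by known methods, are collected in the Appendix.

## 2. EXPERIMENTS AND MAIN RESULTS

**2.1. Balanced designs.** We use $\|\mathbf P-\mathbf Q\|=\sup_A|\mathbf P(A)-\mathbf Q(A)|$, and write $\delta$ and $\Delta$ for the corresponding deficiency and Le Cam distance. Constants in $\lesssim$ and $\asymp$ depend only on $d$, $\beta$ and the exponent $\alpha$ below. Throughout, $T$ is sufficiently large.

Let $\Sigma_\beta$ be the class of functions on $[0,1)^d$ whose partial derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant one. Let $\mathcal P$ be the space of polynomials of degree less than $\beta$, and $N=\dim\mathcal P$. Denote by $\mathcal D_j$ the set of dyadic cubes of side $2^{-j}$. Let $P_j$ be the $L^2$-projection onto the space $V_j$ of functions that belong to $\mathcal P$ on each such cube. For $Q\in\mathcal D_j$, let $f_Q\in\mathcal P$ agree with $P_jf$ on $Q$. Taylor's formula gives
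$$\|f-P_jf\|_\infty\lesssim2^{-j\beta},\qquad f\in\Sigma_\beta. \tag{2.1}$$
Put
$$j_*=\Big\lceil\frac{\log_2T}{2\beta+d}\Big\rceil,\qquad p=2^{dj_*},\qquad p_j=T2^{-2\beta j}.$$
Then $p\asymp p_{j_*}\asymp T^{d/(2\beta+d)}$ is the effective dimension.

The *design measure* $\mu$ is $\sum_i\delta_{X_i}$ or $\int_0^T\delta_{X_t}\,dt$. A *level set* of a cube $Q$ is a set $\{x\in Q:|q(x)|>1\}$ with $q\in\mathcal P$.

**2.1. Definition.** *Let $\alpha\ge0$, $0<\lambda\le1$ and $\lambda_j=\min(1,\lambda2^{\alpha(j-j_*)})$. A measure $\mu$ of mass $T$ is balanced if*
$$\big|\mu(S)-T|S|\big|\le\lambda_jT|Q|$$
*for all $j$ with $\lambda_j<1$, all $Q\in\mathcal D_j$ and all level sets $S$ of $Q$.*

For $\beta\le1$ this only restricts the masses of dyadic cubes. Integration over levels and equivalence of norms on $\mathcal P$ show that a balanced measure satisfies
$$\Big|\int_Qq^2d\mu-T\int_Qq^2\Big|\le\lambda_jT|Q|\sup_Qq^2\le C_0\lambda_jT\int_Qq^2,\qquad q\in\mathcal P, \tag{2.2}$$
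for $Q\in\mathcal D_j$ with $\lambda_j<1$.

The *i.i.d. profile* is
$$T=n,\qquad\alpha=d/2,\qquad\lambda=(p/n)^{1/2}\log^2n. \tag{2.3}$$
It allows a deviation of $e_j:=(n2^{-jd})^{1/2}\log^2n$ in cubes with $n2^{-jd}>\log^4n$. Level sets form a Vapnik–Chervonenkis class. By the inequalities of Vapnik–Chervonenkis and Bernstein (Devroye, Györfi, and Lugosi 1996, Chapters 8, 12, 13), an i.i.d. uniform sample has deviations $O((n|Q|\log n)^{1/2})$ in all these cubes, outside an event of probability $O(n^{-3})$. It is therefore balanced with high probability.

The following quantities govern the results:
$$\kappa=\lambda^{2\beta/(2\beta+\alpha)},\qquad j_0=j_*+\Big\lfloor\frac{\log_2(1/\lambda)}{2\beta+\alpha}\Big\rfloor.$$
They satisfy
$$\kappa\lesssim\lambda_{j_0}\le\kappa,\qquad p_{j_0}\asymp\kappa p,\qquad\sum_{j\ge j_0}\lambda_jp_j\lesssim\kappa^2p\quad\text{if }\alpha<2\beta. \tag{2.4}$$
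For the i.i.d. profile,
$$\kappa\sqrt p\asymp n^{-r}(\log n)^{8\beta/(4\beta+d)}. \tag{2.5}$$

**2.2. Definition of experiments.**

**2.2. Definition.** *A sequential model for $f$ consists of a filtered probability space carrying a Brownian motion $W$ and a predictable $[0,1)^d$-valued process $X$, with $Y$ as in (1.1). It is exogenous if $X$ is independent of $W$.*

*A $K$-stage model for $f$ has $n$ observations, recorded in $K$ possibly empty batches, and a filtration $(\mathcal F_k)_{k=0}^K$. The size and the design points of batch $k$ are $\mathcal F_{k-1}$-measurable. Its errors are $\mathcal F_k$-measurable and, given $\mathcal F_{k-1}$, independent standard normal.*

We observe $(X,Y)$. In continuous time we regard the integrals $\int_0^t\mathbf 1_Q(X_s)\,dY_s$, for dyadic $Q$, as part of the record; in each model they are almost surely functions of $(X,Y)$. Interpolating with independent Brownian bridges turns a $K$-stage model into a sequential one.

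A *rule* is a mechanism that does not involve $f$. In discrete time it draws each batch design from a fixed kernel given the earlier data. In continuous time it is a model $\mathbf P_0$ for $f=0$, from which
$$d\mathbf P_f=\exp\Big(\int_0^Tf(X_t)\,dY_t-\frac12\int_0^Tf(X_t)^2dt\Big)d\mathbf P_0.$$
Each rule defines an experiment $\mathbb E$ with parameter set $\Sigma_\beta$.

**2.3. Definition.** *Let $\mathbf G_f$ be the law of (1.2). The deficiency of a class of models is*
$$D=\inf_{\mathsf M}\ \sup_{f\in\Sigma_\beta}\ \sup_{\mathbf P}\ \|\mathsf M\mathbf P-\mathbf G_f\|.$$
*Here $\mathsf M$ runs over universally measurable Markov kernels, and $\mathbf P$ over the laws of the data in the models for $f$ that belong to the class.*

**2.3. Main results.**

**2.4. Theorem.** *Let $D_K(n)$ be the deficiency of the class of $K$-stage models whose design is balanced, for the i.i.d. profile, with probability at least $1-1/n$. Let $K=K_n\ge2$. Assume either that $K=o(\sqrt{\log n})$, or that $d=1$ and $\beta\le1$.*

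*(a) If $\beta>\beta_d$, then $D_K(n)=n^{-r+o(1)}$. Moreover, $\Delta(\mathbb E,\mathbb G)\le n^{-r+o(1)}$ uniformly over the $K$-stage rules whose models belong to the class for every $f\in\Sigma_\beta$.*

*(b) If $\beta\le\beta_d$, then $D_K(n)\to1$.*

*(c) In contrast, $D_1(n)\to0$ for all $d\ge1$ and $\beta>d/2$.*

**2.5. Theorem.** *Let $d\ge1$, $0<\beta\le1$ and $0\le\alpha<2\beta$. The deficiency of the class of sequential models with almost surely balanced design satisfies*
$$D_{\rm seq}\asymp\min\big(1,\ \lambda^{2\beta/(2\beta+\alpha)}\sqrt p\,\big).$$
*The upper bound also holds for $\Delta(\mathbb E,\mathbb G)$, for every rule with almost surely balanced design. If $\alpha<\beta$, the subclass of exogenous models has deficiency*
$$D_{\rm exo}\asymp\min\big(1,\ \lambda\sqrt p\,\big).$$

The proofs are completed in Section 4.3.

## 3. UPPER BOUNDS

**3.1. The general idea.** Dalalyan and Reiß (2006) stop collecting information at a point when its local time reaches a deterministic level. This makes the noise exactly Gaussian. Without a local time, we give a deterministic quota to each dyadic cube and charge an observation to the smallest cube that contains it and still has room. The procedure resembles online matching on trees, cf. Meyerson, Nanavati, and Poplawski (2006).

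There are two costs. An observation passed up to level $j$ is used as if $f$ were a polynomial at scale $2^{-j}$. In Kullback–Leibler divergence this costs about $\lambda_jp_j$ per level. Discarding what is left at level $j$ costs about $\lambda_j^2p$. The two costs balance at $j_0$.

**3.2. Arbitrary feedback.**

**3.1. Proposition.** *Let $\beta\le1$ and $\alpha<2\beta$. There is a kernel $\mathsf M$ such that, in every sequential model for $f\in\Sigma_\beta$,*
$$\|\mathsf M\mathbf P-\mathbf G_f\|\le C\kappa\sqrt p+\mathbf P(\mu\text{ is not balanced}).$$
*For every rule, $\Delta(\mathbb E,\mathbb G)\le C\kappa\sqrt p+\sup_f\mathbf P_f(\mu\text{ is not balanced})$.*

*Proof.* We may assume $\kappa\le1/2$. Choose $J>j_0$ with $p_J\le\kappa^2p$. Put $a_j=\lambda_{j+1}-\lambda_j$ for $j_0\le j<J$, and $a_J=1-\lambda_J$. A cube $Q\in\mathcal D_j$, $j_0\le j\le J$, receives the quota $c(Q)=a_jT|Q|$.

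Let $\Lambda_t$ be the smallest of these cubes that contains $X_t$ and has so far been charged less time than its quota. If there is none, put $\Lambda_t=\dagger$. Between the finitely many stopping times at which a quota is exhausted, $\Lambda_t$ is a fixed function of $X_t$. Thus $\Lambda$ can be taken predictable. Set
$$L_Q=\int_0^T\mathbf 1_{\{\Lambda_t=Q\}}dt\le c(Q),\qquad Z_Q=\int_0^T\mathbf 1_{\{\Lambda_t=Q\}}dY_t.$$

*Step 1: a balanced design exhausts every quota.* Suppose that $L_Q<c(Q)$ for some $Q\in\mathcal D_j$. Then $\lambda_j<1$, and all the time spent in $Q$ was charged to $Q$ or its subcubes. Hence
$$\mu(Q)<T|Q|\sum_{i\ge j}a_i=(1-\lambda_j)T|Q|,$$
so $\mu$ is not balanced.

*Step 2: Gaussian approximation.* Since $\beta\le1$, each $f_Q$ is a number. Put $u_t=f(X_t)-f_{\Lambda_t}$ if $\Lambda_t\ne\dagger$, and $u_t=0$ otherwise. By (2.1) and (2.4), on every path
$$\int_0^Tu_t^2\,dt\lesssim\sum_ja_jp_j\lesssim\kappa^2p. \tag{3.1}$$
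By Girsanov's theorem and Pinsker's inequality, $\widetilde W=W+\int u\,dt$ is a Brownian motion under a measure $\widetilde{\mathbf P}$ with $\|\widetilde{\mathbf P}-\mathbf P\|\lesssim\kappa\sqrt p$. With additional independent standard normal variables $\xi_Q$, let
$$\widetilde Z_Q=c(Q)f_Q+\int_0^T\mathbf 1_{\{\Lambda_t=Q\}}d\widetilde W_t+(c(Q)-L_Q)^{1/2}\xi_Q.$$
Exponential martingales give the Laplace transform of this vector, as in Dalalyan and Reiß (2006, Proposition 2.13). Under $\widetilde{\mathbf P}$ its coordinates are independent with laws $N(c(Q)f_Q,c(Q))$. By Step 1, $Z=\widetilde Z$ when $\mu$ is balanced.

These laws form a Gaussian shift with information form $T\sum_ja_j\|P_jf\|^2$. It is the experiment $\mathbb G_\gamma$ of Lemma 6.1, with $\gamma_j=1-\lambda_{j\vee j_0}$ for $j\le J$ and $\gamma_j=0$ for $j>J$. That lemma and (2.4) give $\Delta(\mathbb G_\gamma,\mathbb G)\lesssim\kappa\sqrt p$. This proves the first assertion.

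*Step 3: the reverse direction.* Increase $a_{j_0}$ by $2\lambda_{j_0}$. A balanced design still exhausts all finer quotas. If it also exhausts that of $Q\in\mathcal D_{j_0}$, then the time charged within $Q$ is $(1+\lambda_{j_0})T|Q|\ge\mu(Q)$. So a balanced design spends no time in the state $\dagger$.

Define $\mathbf Q_f$ from $\mathbf P_0$ by Girsanov's formula with drift $f_{\Lambda_t}$, where $f_\dagger=0$. Stop when time starts to accumulate in $\dagger$, and apply (3.1). This gives
$$\|\mathbf P_f-\mathbf Q_f\|\le C\kappa\sqrt p+\mathbf P_f(\mu\text{ is not balanced}).$$
Supplement $(\mathbf Q_f)$ with conditionally independent observations $Z'_Q\sim N((c(Q)-L_Q)f_Q,\,c(Q)-L_Q)$. The likelihood becomes
$$\exp\sum_Q\Big(f_Q(Z_Q+Z_Q')-\tfrac12c(Q)f_Q^2\Big).$$
For $f=0$ the variables $Z_Q+Z'_Q$ are independent $N(0,c(Q))$. The supplemented experiment is therefore equivalent to $\mathbb G_\gamma$, now with $\gamma_j=1+\lambda_{j_0}$ for $j\le j_0$. Apply Lemma 6.1 again. $\square$

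**3.3. Several stages and arbitrary smoothness.** For $\beta>1$ the quotas become quadratic forms on $\mathcal P$, as in the local polynomial construction of Dalalyan and Reiß (2007). The observations still to come may lie near the zero set of a polynomial. We need a quota that every possible continuation can meet, even in such a degenerate direction.

In this subsection we use the i.i.d. profile and assume $\beta>d/4$. Let $b=\lceil\sqrt{\log n}\rceil$ and $\mathcal J=\{j_0,j_0+b,\dots,J\}$, where $J$ is the last level of this form with $\lambda_J<1$. Only cubes with levels in $\mathcal J$ are considered, and "child" refers to this hierarchy. We have $|\mathcal J|=O(\sqrt{\log n})$ and $\lambda_J\ge2^{-bd/2}$. By (2.4),
$$p_J\le n^{o(1)}\kappa^2p. \tag{3.2}$$

For a nonnegative quadratic form $c$ on $\mathcal P$, *observing $q$ with information $c$* means the Gaussian shift with information form $c$. Two independent observations of $q$ with informations $c_1,c_2$ are equivalent to one with information $c_1+c_2$. Write $\|c\|_Q=\sup\{c(q):\sup_Q|q|\le1\}$.

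**3.2. Definition.** *A plan is a family $\Gamma=(\Gamma(Q))$ of quadratic forms on $\mathcal P$ such that*
$$c(Q):=\Gamma(Q)-\sum_{Q'\text{ child of }Q}\Gamma(Q')\ge0$$
*for all $Q$, the sum being empty at level $J$. In the experiment $\mathbb G(\Gamma)$, each $f_Q$ is observed independently with information $c(Q)$.*

**3.3. Lemma.** *Let $\Gamma\le\Gamma'$ be plans, and suppose that $\Omega=\Gamma'-\Gamma$ satisfies $\|\Omega(Q)\|_Q\le Ae_j$ for $Q\in\mathcal D_j$, $j\in\mathcal J$. Let $\mathbb O$ be the experiment of observing $f_Q$ with information $\Omega(Q)$, for $Q\in\mathcal D_{j_0}$. Then*
$$\Delta\big(\mathbb G(\Gamma'),\,\mathbb G(\Gamma)\otimes\mathbb O\big)\le n^{o(1)}\sqrt A\,\kappa\sqrt p.$$

*Proof.* We have $c'(Q)+\sum_{Q'}\Omega(Q')=c(Q)+\Omega(Q)$. At level $J$, split each observation into parts with informations $c$ and $\Omega$. Treat the second part as an observation of the parent's polynomial. At the parent, merge the observations and split again according to the identity. Continue up to level $j_0$.

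Only the changes of polynomial cause an error. By (2.1), those made on leaving level $j$ have total Kullback–Leibler divergence at most
$$C2^{-2\beta(j-b)}2^{jd}Ae_j=C2^{2\beta b}A\lambda_jp_j.$$
Sum the square roots and use (2.4). $\square$

The next lemma provides the quotas. Removing layers of extreme points to obtain robustness is an idea from computational geometry, see Agarwal, Har-Peled, and Yu (2008). A *design* here is a finite sum of unit point masses. Put $B=(2N^2)^{|\mathcal J|}$.

**3.4. Lemma.** *For every design $\mu$ and $A\ge1$ there are subdesigns $R(Q)\le\mu|_Q$ with the following properties.*

*(i) If $Q$ has children, then $R(Q)\le\sum_{Q'}R(Q')$.*

*(ii) For $Q\in\mathcal D_j$, the design $R(Q)$ has at most $2NBAe_j$ points.*

*(iii) Suppose that a design $\mu'$ satisfies $\mu'(S)\ge\mu(S)-Ae_i$ for all level sets $S$ of all cubes $Q'\subseteq Q$, $Q'\in\mathcal D_i$, $i\in\mathcal J$. Then*
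$$\int_Qq^2d\mu'\ge\int_Qq^2\,d(\mu-R(Q)),\qquad q\in\mathcal P.$$

*Proof.* Every nonempty design $U$ contains a *layer*: a set of at most $N$ points on which $\max q^2\ge N^{-2}\max_Uq^2$ for all $q\in\mathcal P$. To find one, choose among the evaluation functionals of the points of $U$ a basis of their span with maximal volume, and apply Cramer's rule.

Let $U(Q)=\mu|_Q$ at level $J$, and $U(Q)=\sum_{Q'}R(Q')$ at the other levels. For $Q\in\mathcal D_j$, remove $\lceil BAe_j\rceil$ layers successively from $U(Q)$, stopping if nothing is left. Let $R(Q)$ consist of the removed points. Then (i) and (ii) hold.

For (iii), fix $q$ and set $\Psi_Q(m)=\int_Q(q^2-m)_+\,d(\mu-\mu')$. Count the height $h$ of a cube from $1$ at level $J$. We show by induction that
$$\Psi_Q(m)\le\int\big(q^2-(2N^2)^{-h}m\big)_+\,dR(Q),\qquad m\ge0. \tag{3.3}$$
The case $m=0$ is the assertion.

Put $C=(2N^2)^{h-1}$. We know that
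$$\Psi_Q(m)\le\int(q^2-m/C)_+\,dU(Q).$$
For $h=1$ this follows from $\mu'\ge0$, and for $h>1$ by summing (3.3) over the children. Let $m'$ be the maximum of $q^2$ on $U(Q)-R(Q)$, or zero if that design is empty. If $m\ge Cm'$, the integrand vanishes on $U(Q)-R(Q)$, and (3.3) follows.

If $m<Cm'$, the hypothesis on level sets gives
$$\Psi_Q(m)\le\Psi_Q(Cm')+Ae_jCm'\le\int(q^2-m')_+\,dR(Q)+Ae_jCm'.$$
Each of the $\lceil BAe_j\rceil$ layers contains a point with $q^2\ge m'/N^2$. Lower the threshold in the last integral from $m'$ to $m/(2N^2C)\le m'/(2N^2)$. The integral then increases by at least $BAe_jm'/(2N^2)\ge Ae_jCm'$. This proves (3.3). $\square$

**3.5. Proposition.** *Let $\beta>d/4$ and $K=o(\sqrt{\log n})$. Then $D_K(n)\le n^{o(1)}\kappa\sqrt p+1/n$. The same bound holds for $\Delta(\mathbb E,\mathbb G)$ for the rules in Theorem 2.4(a).*

*Proof.* Let $\nu_k$ be the design of batch $k$. As a function of $\nu_1,\dots,\nu_k$ alone, choose a design $\mu_k$ such that $\nu_1+\dots+\nu_k+\mu_k$ is balanced. Balance is a Borel condition, because polynomials with rational coefficients suffice to check it. So the choice can be made universally measurable (Kechris 1995, Theorem 18.1). If no such $\mu_k$ exists, the final design is not balanced. We then return an arbitrary output, which costs at most $1/n$. Otherwise $\mu_K=0$.

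Put $A_K=1$ and $A_{k-1}=2+2NBA_k$. Then $A_0=n^{o(1)}$. Let $R_k$ be given by Lemma 3.4 for $(\mu_k,A_k)$. For $Q\in\mathcal D_j$ and $1\le k\le K$ define
$$\Gamma_k(Q)(q)=\int_Qq^2\,d(\mu_k-R_k(Q)),\qquad\Gamma_k'(Q)(q)=\int_Qq^2d\nu_k+\Gamma_k(Q)(q),$$
$$\Gamma_0(Q)(q)=(1-C_0A_0\lambda_j)_+\;n\int_Qq^2.$$
These are plans, by (i) and the monotonicity of $\lambda_j$. We claim that
$$\Gamma_{k-1}\le\Gamma_k',\qquad\|\Gamma_k'(Q)-\Gamma_{k-1}(Q)\|_Q\le n^{o(1)}e_j. \tag{3.4}$$

For $k=1$ this follows from (2.2) and (ii). For $k\ge2$, the designs $\mu_{k-1}$ and $\nu_k+\mu_k$ complete the same past to a balanced design. They therefore differ by at most $2e_i$ on level sets of cubes in $\mathcal D_i$. By (i) and (ii), $R_k(Q)$ has at most $2NBA_ke_i$ points in any subcube of level $i$. Thus (iii) applies to $\mu=\mu_{k-1}$ and $\mu'=\nu_k+\mu_k-R_k(Q)$, which gives the first inequality. The norm of the difference is at most $2e_j$ plus the number of points of $R_{k-1}(Q)$. This gives the second.

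Replacing $f$ by $P_Jf$ in one batch costs $O(\sqrt{p_J})$. By (3.2), (3.4) and Lemma 3.3, for fixed designs we have
$$\Delta\big((\text{batch }k)\otimes\mathbb G(\Gamma_k),\ \mathbb G(\Gamma_{k-1})\otimes\mathbb O_k\big)\le\eta:=n^{o(1)}\kappa\sqrt p. \tag{3.5}$$
The kernels are linear maps with added Gaussian noise, and depend measurably on the designs.

We now work backwards from the empty experiment $\mathbb G(\Gamma_K)$. Suppose we have constructed an observation whose law given $\mathcal F_k$ is that of $\mathbb G(\Gamma_k)$, up to mean error $(K-k)\eta$. The plan $\Gamma_k$ is $\mathcal F_{k-1}$-measurable, and the responses of batch $k$ are $\mathcal F_k$-measurable. Given $\mathcal F_{k-1}$, these responses and the constructed observation therefore have the product law on the left of (3.5), up to the same error. Apply (3.5) and discard $\mathbb O_k$. After $K$ steps we obtain $\mathbb G(\Gamma_0)$ with error $K\eta$.

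The plan $\Gamma_0$ is deterministic, and $\mathbb G(\Gamma_0)$ is equivalent to $\mathbb G_\gamma$ with $|1-\gamma_j|\le n^{o(1)}\lambda_{j\vee j_0}$ for $j\le J$. Lemma 6.1 and (3.2) give the bound on $D_K(n)$.

For the reverse direction, each $\mathbb O_k$ is less informative than a Gaussian shift with deterministic form $n^{o(1)}\kappa\,n\|P_{j_0}f\|^2$. Adjoin $K$ independent copies of this shift to $\mathbb G(\Gamma_0)$. By Lemma 6.1 the result is still within $n^{o(1)}\kappa\sqrt p$ of $\mathbb G$. Now, for $k=1,\dots,K$, draw $\nu_k$ from the rule and use (3.5) from right to left. This simulates the batches in order. $\square$

## 4. LOWER BOUNDS

**4.1. An experiment with three responses.** The following experiment forces a choice between losing a small second batch and accepting its bias. Let $\vartheta,\omega\in\{\pm1\}$ and $\sigma:\mathbb R^2\to[-1,1]$. We observe
$$y_1=\rho\omega+\varepsilon_1,\qquad y_2=\sqrt{1-\tau}\,\vartheta+\varepsilon_2,$$
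then a sign $s$ with conditional mean $\sigma(y_1,y_2)$, and finally
$$y_3=\sqrt\tau\,\vartheta+gs\omega+\varepsilon_3. \tag{4.1}$$

Put $y=\sqrt{1-\tau}\,y_2$, and let $G$ be its distribution function for $\vartheta=1$. Let $a=2\pi\lceil\tau^{-1/2}\rceil$ and $\psi_\omega=\min(1,e^{-2\rho\omega y_1})$. The experiment $\mathbb B(\rho,\tau,g)$ has eight parameter points $(\vartheta,\omega,\sigma)$:
$$(\pm1,\omega,0),\qquad\big(1,\omega,\psi_\omega\cos(aG(y))\big),\qquad\big(1,\omega,\psi_\omega\sin(aG(y))\big),\qquad\omega=\pm1.$$
For $\vartheta=1$ the variable $G(y)$ is uniform and independent of $y_1$. Hence $s$ is a fair sign at all eight points.

**4.1. Lemma.** *There are absolute constants $c,c_0>0$ such that, for $0\le\rho\le1$ and $0<\tau,g\le c_0$, the deficiency of $\mathbb B(\rho,\tau,g)$ with respect to observing $N(\vartheta,1)$ is at least $c\min(\tau,g)$.*

*Proof.* Let a kernel produce $x$ with error at most $e$ at all eight points. Write $\mathbf E_{s,\omega}$ for expectation when $\vartheta=1$ and the sign is fixed at $s$. Put $z=y_3-\sqrt\tau$, which then has law $N(gs\omega,1)$.

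*Step 1: the output must use $y_3$.* Fix $\omega$, take $\sigma=0$, and give $\vartheta$ the uniform prior. The statistic $S=y+\sqrt\tau(y_3-gs\omega)$ has law $N(\vartheta,1)$, and the posterior mean of $\vartheta$ is $\tanh S$. Hence
$$\mathbf E(\tanh x-\tanh S)^2=\mathbf E(\tanh x-\vartheta)^2-\mathbf E(\tanh S-\vartheta)^2\le4e.$$
It follows that $\mathbf E_{s,\omega}(\tanh x-\tanh S)^2\le16e$.

Set $w=a(G(x)-G(y))$ and $k=a\sqrt\tau\,G'(y)$. We have $G'\le C\tanh'$, $|G''|\le C$ and $S-y=\sqrt\tau(z+\sqrt\tau-gs\omega)$. Taylor's formula gives
$$\big(\mathbf E_{s,\omega}(w-kz)^2\big)^{1/2}\le\zeta:=C\big(\sqrt{e/\tau}+\sqrt\tau+g\big). \tag{4.2}$$

*Step 2: the output must not react to the rule.* Let $\sigma$ be one of the two nonzero functions paired with $\omega$, and let $|F|\le1$. The means of $F(x)$ at $(1,\omega,\sigma)$ and $(1,\omega,0)$ differ by at most $4e$. Their difference equals
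$$\tfrac12(\mathbf E_{1,\omega}-\mathbf E_{-1,\omega})[\sigma F(x)].$$
Put $I(s,\omega)=\mathbf E_{s,\omega}[\psi_\omega\sin w]$. Expanding the sine of a difference gives $|I(1,\omega)-I(-1,\omega)|\le16e$. Consequently
$$\sum_{s,\omega}s\omega\,I(s,\omega)\le32e. \tag{4.3}$$

*Step 3: the two requirements conflict.* Let $\varphi$ be the standard normal density. The function
$$\psi_\omega\,\varphi(y_1-\rho\omega)=\min\big(\varphi(y_1-\rho),\varphi(y_1+\rho)\big)$$
does not depend on $\omega$, and its integral $m_0$ exceeds $0.3$. Moreover,
$$\varphi(z-g)-\varphi(z+g)=\tanh(gz)\big(\varphi(z-g)+\varphi(z+g)\big).$$
The kernel does not depend on $\omega$ either. For each $s$ we therefore have
$$\sum_\omega s\omega\,I(s,\omega)=\sum_\omega\mathbf E_{s,\omega}\big[\psi_\omega\tanh(gz)\sin w\big].$$
By (4.2) and the Cauchy–Schwarz inequality, replacing $w$ by $kz$ changes the right side by at most $3g\zeta$. After the replacement it equals
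$$2m_0\,\mathbf E\big[e^{-k^2/2}\sin(kg)\big]\ge c_1g.$$
The inequality holds for small $c_0$, because $0<k\le C$ and $k$ exceeds a positive absolute constant with probability at least $1/2$.

Together with (4.3) this gives $32e\ge2g(c_1-3\zeta)$. If $\zeta\le c_1/6$, then $e\ge c_1g/32$. Otherwise, for small $c_0$, the definition of $\zeta$ gives $e\ge c\tau$. $\square$

**4.2. Embedding in the regression model.** Fix a smooth function $0\le\chi\le1$, compactly supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. Let $\chi_Q$ be its rescaling to a cube $Q$. Let $Q^\circ$ be the central cube of half the side, on which $\chi_Q=1$.

Call the cubes $H\in\mathcal D_{j_*-k_0}$ *cells*, where $k_0\ge2$ is a large constant. Their number is of order $p$. In each $Q\in\mathcal D_{j_0}$ contained in some $H^\circ$, fix two distinct subcubes $Q_+,Q_-\in\mathcal D_{j_0+1}$ and a sign $\xi_Q$.

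We take a base measure $\bar\mu$ of mass $T$ and a movable part $\nu\le\bar\mu$ with the following properties, for a small $t\le\lambda_{j_0}$:

- $\nu$ is carried by the sets $Q_\pm^\circ$;
- the translation from $Q_+$ to $Q_-$ preserves both $\bar\mu$ and $\nu$;
- $\int\chi_H^2\,d\bar\mu\asymp T|H|$ and $\nu(H)\asymp tT|H|$.

Define
$$u_H=U_H\chi_H,\qquad U_H=\Big(\int\chi_H^2d\bar\mu\Big)^{-1/2},\qquad v_H=V\sum_{Q\subset H^\circ}\xi_Q(\chi_{Q_+}-\chi_{Q_-}),\qquad V=c\,2^{-j_0\beta}.$$
Choose $k_0$ large and then $c$ small. Then all functions
$$f=\sum_H(\vartheta_Hu_H+\omega_Hv_H),\qquad\vartheta_H,\omega_H\in\{\pm1\},$$
belong to $\Sigma_\beta$. By (2.4), $V/U_H\asymp\sqrt\kappa$, and we may assume $V/U_H\le1$.

The first stage has design $\bar\mu-\nu$. The second stage chooses a sign $s_H$ in each cell, and uses there twice the restriction of $\nu$ to $\{v_H=s_HV\}$. The final design measure is
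$$\mu=\bar\mu+\sum_H\sum_{Q\subset H^\circ}s_H\xi_Q\big(\nu|_{Q_+}-\nu|_{Q_-}\big). \tag{4.4}$$
Set
$$\tau_H=\nu(H)U_H^2\asymp t,\qquad g_H=\nu(H)^{1/2}V\asymp\sqrt{t\kappa},\qquad\rho_H^2=\int v_H^2\,d(\bar\mu-\nu)\le1.$$

Under the first-stage design, $u_H$ and $v_H$ are orthogonal, with squared norms $1-\tau_H$ and $\rho_H^2$. Their normalised scores are $y_2$ and $y_1$; if $\rho_H=0$, then $y_1$ is not needed. On the second-stage design in $H$, the function $f$ equals the constant $\vartheta_HU_H+s_H\omega_HV$. The normalised sum of these responses is thus (4.1).

Let each cell have its own parameter point from Section 4.1, and draw $s_H$ accordingly. The likelihood factorises over cells and depends only on the statistics $(y_1,y_2,s,y_3)_H$. So this finite family of two-stage models is equivalent to $\bigotimes_H\mathbb B(\rho_H,\tau_H,g_H)$. In each of these models the signs $s_H$ are independent and fair.

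Since $\int u_Hv_H=0$, white noise provides independent observations $N(\vartheta_H\sqrt T\|u_H\|,1)$. Suppose that $T\|u_H\|^2=1+o(t)$ uniformly in $H$. Then Lemma 4.1 gives a deficiency of order at least $t$ in each cell. By Lemma 6.2, any class containing these models has
$$D\gtrsim\min(1,t\sqrt p),\qquad\text{and}\qquad D\to1\ \text{ if }\ t\sqrt p\to\infty. \tag{4.5}$$

**4.3. Proofs of the theorems.**

*Proof of Theorem 2.5.* The upper bounds are Propositions 3.1 and 6.3.

For the lower bound on $D_{\rm seq}$, let $\bar\mu$ have density $T$, and let $\nu$ have density $tT$ on the sets $Q_\pm^\circ$. Take $t=c\lambda_{j_0}$ with $c\le1/2$ small, and $\xi_Q=1$. Every finite measure on the cube is the occupation measure of a Borel path, so both stages can be realised in continuous time. The measure (4.4) has exact mass on cubes of level at most $j_0$, and relative error at most $t$ on finer cubes. It is therefore balanced. Also $T\|u_H\|^2=1$. Now apply (4.5).

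For $D_{\rm exo}$, put $t=\lambda_{j_*-k_0}\asymp\lambda$. In each cube of level $j_*-k_0-1$, use density $T(1-t)$ on half of the cells and $T(1+t)$ on the others. This deterministic design is balanced. Take $f=\sum\vartheta_Hu_H$ over the cells of the first kind. Each of them gives $N(\vartheta_H\sqrt{1-t},1)$ instead of $N(\vartheta_H,1)$. The optimal testing errors differ by at least $ct$, so Lemma 6.2 applies. $\square$

*Proof of Theorem 2.4.* The upper bounds in (a) follow from Propositions 3.1 and 3.5, from (2.5), and from $r<1$. Part (c) follows from Proposition 6.3, because $\lambda\sqrt p=pn^{-1/2}\log^2n\to0$ for $\beta>d/2$.

For the lower bounds, put $t=\lambda_{j_0}/\log n$ and construct $\bar\mu$, $\nu$ and $\xi$ at random. Draw $\lfloor n/2^d\rfloor$ independent uniform points. Replace each by the group of its $2^d$ translates in the dyadic subcubes of half the side of its level-$j_0$ cube. Put the fewer than $2^d$ remaining points at the origin. This defines $\bar\mu$. Mark each group independently with probability $t$, and let $\nu$ consist of the members of marked groups that lie in the sets $Q_\pm^\circ$. Let the $\xi_Q$ and $s_H$ be independent fair signs.

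Apart from the points at the origin, $\bar\mu$ is a union of $2^d$ samples, each of them i.i.d. uniform. By the inequalities quoted after (2.3), the following statements hold outside an event of probability $O(n^{-3})$.

1. The deviation of $\bar\mu$ on level sets of cubes in $\mathcal D_j$ is $o(e_j)$, whenever $\lambda_j<1$.
2. For $j\ge j_0$ with $\lambda_j<1$ and $Q\in\mathcal D_j$, we have $\nu(Q)\le2tn|Q|+C\log n\lesssim e_j/\log n$.
3. For all cells, $\nu(H)\asymp tn|H|$ and $\int\chi_H^2d\bar\mu=(1+O(\lambda))\,n\int\chi_H^2$.

Since $\lambda=o(t)$, statement 3 gives $n\|u_H\|^2=1+o(t)$. Statements 1 and 2 show that (4.4) is balanced at levels $j\ge j_0$.

For $j<j_0$, condition on $\bar\mu$, $\nu$ and $s$. The perturbation in (4.4), evaluated on a level set of a cube in $\mathcal D_j$, is a Rademacher sum. It has at most $2^{(j_0-j)d}$ terms, each of size $O(e_{j_0}/\log n)$. By Sauer's lemma, level sets have only polynomially many traces on the design. Hoeffding's inequality therefore bounds all these sums by
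$$C\sqrt{\log n}\;2^{(j_0-j)d/2}\,e_{j_0}/\log n=o(e_j),$$
outside an event of probability $O(n^{-3})$.

By Fubini's theorem we can fix $\bar\mu$, $\nu$ and $\xi$ so that statement 3 holds and (4.4) is balanced with probability at least $1-1/n$ over the fair signs $s$. Thus (4.5) applies to $D_K(n)$ for every $K\ge2$. By (2.5),
$$t\sqrt p\asymp n^{-r}(\log n)^{(4\beta-d)/(4\beta+d)}.$$
This is $n^{-r+o(1)}$. It tends to infinity for $\beta<\beta_d$, and also for $\beta=\beta_d$, since $4\beta_d>d$. $\square$

## 5. CONSEQUENCES AND OPEN QUESTIONS

**5.1. The law of the design does not determine the experiment.** The lower bound can be expressed without a nuisance parameter.

**5.1. Corollary.** *Let $d/2<\beta\le\beta_d$. There are experiments $\mathbb E_n=(\mathbf P_f)_{f\in\Sigma_\beta}$, where $\mathbf P_f$ is a two-stage model for $f$ with feedback depending on $f$, such that:*

*(i) the law of $(X_1,\dots,X_n)$ does not depend on $f$;*

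*(ii) the regression experiment $\mathbb R_n$ with this design law and independent errors satisfies $\Delta(\mathbb R_n,\mathbb G)\to0$;*

*(iii) $\delta(\mathbb E_n,\mathbb R_n)\to1$.*

*Proof.* Take the finite family constructed in the proof of Theorem 2.4. In each model add a constant to $f$ and to all responses, choosing the constants so that the regression functions become distinct. Translations are continuous in $L^1$. So the constants can be taken small enough to change each law by at most $1/n$. For all other $f\in\Sigma_\beta$, use the same design with independent fair signs $s_H$.

Then (i) holds, and (ii) follows from Proposition 6.3. Finally, $\delta(\mathbb E_n,\mathbb G)\to1$ by (4.5), and the triangle inequality gives (iii). $\square$

**5.2. Local time and Kolmogorov distance.** If the design has an occupation density $L_T$ with $\|L_T/T-1\|_\infty\le\lambda$, it is balanced with $\alpha=0$. The two orders in Theorem 2.5 then coincide. For $0<\alpha<\beta$ the exponents of $\lambda$ differ. In this sense, the local time removes the price of feedback.

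For a weaker condition, let $d=\beta=1$ and consider the sequential models with
$$\sup_x\big|\mu([0,x))/T-x\big|\le\epsilon.$$
If $2\epsilon p\le1$, these designs are balanced with $\alpha=1$ and $\lambda=2\epsilon p$. The designs used for the lower bound have Kolmogorov distance at most $t2^{-j_0}\le\epsilon$. Hence the deficiency of this class has order
$$\min\big(1,(\epsilon T^{7/12})^{2/3}\big),$$
and by monotonicity this remains true for larger $\epsilon$. For Lipschitz regression under unknown feedback, the exact condition is therefore $\epsilon=o(T^{-7/12})$.

**5.3. What is not proved.** Our lower bounds require one kernel to serve several sampling mechanisms. For a single known rule we do not know whether $\beta>d/2$ suffices. For $\beta>1$ our upper bound needs $o(\sqrt{\log n})$ stages. With unlimited feedback in dimension $d\ge2$, we have only shown that $\beta>\beta_d$ is necessary.

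## 6. APPENDIX

**6.1. Reweighted white noise.** For $\gamma=(\gamma_j)_{j\ge j_*}$ with values in $[0,2]$, let $\mathbb G_\gamma$ be the Gaussian shift on $\Sigma_\beta$ with information form
$$T\gamma_{j_*}\|P_{j_*}f\|^2+T\sum_{j>j_*}\gamma_j\|(P_j-P_{j-1})f\|^2.$$

**6.1. Lemma.** *If $|\gamma_{j_*}-1|\le1/2$, then $\Delta(\mathbb G_\gamma,\mathbb G)^2\lesssim\sum_{j\ge j_*}(1-\gamma_j)^2p_j$.*

*Proof.* Write both experiments in orthonormal coordinates with unit noise. In $\mathbb G_\gamma$, divide the $Np$ coordinates belonging to $V_{j_*}$ by $\sqrt{\gamma_{j_*}}$. They then have the correct means, and their variances contribute $O((1-\gamma_{j_*})^2p)$ to the Kullback–Leibler divergence. By (2.1), the means at level $j>j_*$ contribute $O((1-\sqrt{\gamma_j})^2p_j)$. $\square$

**6.2. Products.** The following counting argument is in the spirit of Brown and Zhang (1998).

**6.2. Lemma.** *For $i\le m$, let $\mathbb E_i$ and $\mathbb F_i$ be experiments on Euclidean spaces with a common finite parameter set, and let $\delta(\mathbb E_i,\mathbb F_i)\ge e$. On the product of the parameter sets,*
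$$\delta\Big(\bigotimes_i\mathbb E_i,\bigotimes_i\mathbb F_i\Big)\ge c\min(1,e\sqrt m).$$
*The left side tends to one if $e\sqrt m\to\infty$.*

*Proof.* By the randomisation criterion, the deficiency is the supremum of the differences of Bayes risks over priors, finite action sets and losses in $[0,1]$ (Torgersen 1991, Chapter 6). After an affine change of the loss, factor $i$ therefore has such a problem with Bayes risk $1/2$ in $\mathbb F_i$ and at least $1/2+e/4$ in $\mathbb E_i$.

Use the product prior. Given the parameters and actions, draw independent Bernoulli variables whose means are the individual losses. Let the total loss be the probability that their sum is at least $k$. In $\bigotimes\mathbb F_i$, the coordinatewise Bayes rule has risk $\mathbf P(\mathrm{Bin}(m,1/2)\ge k)$.

In $\bigotimes\mathbb E_i$, the Bernoulli variables are independent given the data and any actions. Their conditional means are at least the minimal posterior risks, which are independent across $i$. Hence every procedure has risk at least $\mathbf P(\mathrm{Bin}(m,1/2+e/4)\ge k)$.

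Take $k=\lceil m/2\rceil$. The derivative of the binomial tail in the success probability $q$ is $m\,\mathbf P(\mathrm{Bin}(m-1,q)=k-1)$. By Stirling's formula this is at least $c\sqrt m$ for $|q-1/2|\le1/(4\sqrt m)$, which proves the bound. For the last assertion take $k=\lceil m(1/2+e/8)\rceil$ and use Hoeffding's inequality. $\square$

**6.3. Designs without feedback.** This benchmark follows the method of Brown, Cai, Low, and Zhang (2002) and Reiß (2008).

**6.3. Proposition.** *Let $0\le\alpha<\beta$. For every deterministic balanced design, $\Delta(\mathbb E,\mathbb G)\lesssim\lambda\sqrt p$. The kernels depend measurably on the design, so they can be applied conditionally on an exogenous design.*

*Proof.* We may assume that $\lambda$ is small. Let $J$ be the largest level with $C_0\lambda2^{\beta(J-j_*)}\le1/4$. Then $C_0\lambda_J\le1/4$ and $p_J\lesssim\lambda^2p$. At cost $O(\sqrt{p_J})$, replace $f$ by $P_Jf$ in both experiments. They become Gaussian shifts on $V_J$, for the scalar products of $L^2(\mu/T)$ and $L^2(dx)$ respectively. By (2.2), these products differ on $V_j$ by at most $C_0\lambda_j$ in operator norm.

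Let $P_j^\mu$ be the projection onto $V_j$ for the first product. Put $\Pi_j=P_j-P_{j-1}$ and $\Pi_j^\mu=P_j^\mu-P_{j-1}^\mu$. If $h\in V_k$ is orthogonal to $V_j$ for one product, its projection onto $V_j$ for the other has norm $O(\lambda_k\|h\|)$. This has two consequences. First,
$$\|P_j^\mu f-P_jf\|\lesssim\sum_{k>j}\lambda_k2^{-k\beta}\lesssim\lambda_j2^{-j\beta}.$$
Second, $\Pi_j$ maps the range of $\Pi_j^\mu$, with the first norm, bijectively onto the range of $\Pi_j$, with the second, and changes norms by a factor $1+O(\lambda_j)$. By polar decomposition this map is within $O(\lambda_j)$ of an isometry $O_j$.

Apply the bijection $P_{j_*}^\mu+\sum_{j_*<j\le J}O_j\Pi_j^\mu$ to the first Gaussian shift. At level $j$, the resulting mean differs from that of the second by $O(\lambda_j2^{-j\beta})$. The covariances agree, except for a relative error $O(\lambda)$ on $V_{j_*}$. The Kullback–Leibler divergence is thus of order at most $\lambda^2p+\sum_{j\ge j_*}\lambda_j^2p_j\lesssim\lambda^2p$. $\square$
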